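# From REINFORCE to Tabular Actor-Critic with On-Policy Replay: An Exact Loop Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams' REINFORCE estimates the policy gradient (PG) from ordered episodes. An actor-critic method with replay evaluates the formula of Sutton et al. on unordered transitions. We find the exact relation between the two at every sample size, for finite episodic Markov decision processes, on-policy data, and an undiscounted tabular critic trained to convergence. The actor-critic estimate equals the conditional expectation of REINFORCE given the buffer, plus an explicit sum over loops. This yields exact formulae for the bias of the actor and of the critic. Subtracting a second critic, trained backward in time, cancels the loops. The resulting estimator is exactly unbiased, although both critics are fitted to the actor's own data. We bound its variance at every sample size, and with a control variate it attains the Cramér–Rao bound asymptotically. It is the conditional expectation of REINFORCE with the past reward subtracted. For every other rational multiple of the past reward, including zero, that conditional expectation is #P-hard to compute.

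## 1. Introduction

Policy gradient (PG) methods rest on two formulae. The temporal formula of Williams (1992) multiplies each score by the reward that followed it. The spatial formula of Sutton et al. (1999) sums over states and uses a value function. Implementations of the second formula often store transitions in a replay buffer (Lin, 1993), fit a critic to the buffer, and compute the policy update from the same transitions.

Wu et al. (2022) asked how the two formulae are connected and why replay helps. They matched the formulae in expectation, given unbiased action-value estimates, and attributed the benefit of replay to the removal of correlations between transitions. However, a critic fitted to the buffer depends on the very actions whose scores it multiplies. Its errors need not average out.

Two questions motivate this work. The first is what the replay actor-critic estimates from a finite sample. For value estimation in acyclic chains, batch temporal-difference (TD) learning is known to be a conditional expectation of the Monte Carlo (MC) estimate. With cycles this generally fails (Grünewälder & Obermayer, 2011), and we know of no general exact expression for the difference. The second question is whether one can keep the statistical benefit of replay without any bias.

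We answer both by counting the ways in which a buffer can be reassembled into episodes. We make three contributions.

1. We prove that the actor-critic estimate is the average of REINFORCE over all reassemblies, plus a term from reassemblies that leave one closed loop. Exact bias formulae follow. If rewards arrive only at termination, batch TD is unbiased at visited states and dominates first-visit MC under every convex loss, even with cycles.

2. We show that a backward critic cancels the loop term. The resulting PG estimator needs two linear solves and no time stamps, and it is unbiased for any number of episodes. Its variance bound requires no minimum visit count.

3. We show that this cancellation is exceptional. Averaging ordinary REINFORCE exactly over the reassemblies is #P-hard, already for two episodes. So is computing the optimal unbiased value estimator of Grünewälder & Obermayer (2011).

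The policy may have any differentiable parameterization, but the critics are tabular and the buffer comes from a single policy. Discounting is covered through random termination. For continuing tasks we obtain an exact identity and a bias bound, rather than exact unbiasedness.

## 2. Problem Setup and Preliminaries

### 2.1. Markov Decision Process

**Transitions** We consider a finite Markov decision process (MDP) with nonterminal states $\mathcal S$, transition law $P$, and initial distribution $\rho_0$ on $\mathcal S$. The policy $\pi=\pi_\theta$ is positive and differentiable in $\theta$. A transition $x=(s,a,s')$ has tail $x^-=s$ and head $x^+=s'$. Its probability, score and reward are

$$
p(x)=\pi(a|s)P(s'|s,a),\qquad \psi(x)=\nabla\log\pi(a|s),\qquad r(x)=R(s,a,s')-\tau\log\pi(a|s),
$$

where $\tau\ge0$ is an optional entropy weight. Along a trajectory we write $\psi_t=\psi(x_t)$ and $r_t=r(x_t)$. For a collection $C$ of transitions, $\psi(C)$ and $r(C)$ denote sums over $C$.

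**Loops** A loop is a sequence $\ell=(x_1,\dots,x_k)$ of positive-probability transitions with $x_i^+=x_{i+1}^-$ and $x_k^+=x_1^-$. Its weight under the Markov loop measure (Le Jan, 2011) is

$$
\mu(\ell)=\frac1k\prod_{i=1}^k p(x_i).
$$

### 2.2. Objectives and Tasks

**Total reward** Except in Section 4.2, episodes stop at a terminal state $z$, and $J=\mathbb E\sum_t r_t$.

**Assumption 2.1.** Under $\pi$, every state of $\mathcal S$ can be reached from $\rho_0$, and $z$ can be reached from every state.

Episode lengths then have geometric tails, and the total weight of loops of length $k$ decays geometrically. This justifies the rearrangements of sums below.

Let $V$ be the value function, with $V(z)=0$. Let $d(s)$ be the expected number of visits to $s$ in an episode, and $q(s)$ the probability of at least one visit. Similarly, $q(\ell)$ is the probability of visiting some state of $\ell$.

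**Discounted reward** Suppose $R$ depends only on $(s,a)$ and the sampler stops with probability $1-\gamma$ after each step. The expected total reward of the stopped process is the discounted objective, so the episodic results apply to these data.

### 2.3. PG from Episodes and from a Buffer

**Episodes** We observe $n$ independent episodes of $\pi$. For a constant $\kappa$, define

$$
\hat g_\kappa=\frac1n\sum_{\text{episodes}}\ \sum_t\psi_t\Big(\sum_{k\ge t}r_k-\kappa\sum_{k<t}r_k\Big). \tag{1}
$$

REINFORCE is $\hat g_0$. Every $\hat g_\kappa$ has mean $\nabla J$, because a score has mean zero given the past.

**Buffer** The buffer $\mathcal B$ is the multiset of observed transitions, which we view as edges of a directed multigraph. Each episode also contributes a *start edge* with no tail, head $s_0$, probability $\rho_0(s_0)$, and zero reward and score. Repeated edges receive distinct labels. A visited state $s$ then has the same number $N(s)$ of incoming and outgoing edges.

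**Critics** On visited states, define a forward critic $\hat V$ and a backward critic $\hat U$ by

$$
N(s)\hat V(s)=\sum_{e:\,e^-=s}\big[r(e)+\hat V(e^+)\big],\qquad
N(s)\hat U(s)=\sum_{e:\,e^+=s}\big[r(e)+\hat U(e^-)\big]. \tag{2}
$$

Here $\hat V(z)=0$, and start edges contribute zero. The function $\hat V$ is the limit of batch TD(0) under repeated replay (Sutton, 1988). The function $\hat U$ is its counterpart on reversed transitions, and estimates the reward already collected.

Let $N(s,s')$ count the edges from $s$ to $s'$, and set $L(s,s')=N(s)\mathbf 1\{s=s'\}-N(s,s')$ on visited states. Every visited state leads to $z$ within the buffer, so $L$ is invertible. Put $\Gamma=L^{-1}$, extended by zero to $z$ and to missing tails. Then

$$
\hat V(s)=\sum_f\Gamma(s,f^-)\,r(f),\qquad \hat U(s)=\sum_f r(f)\,\Gamma(f^+,s). \tag{3}
$$

**Estimators** The actor-critic and forward-backward estimators are

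$$
\hat g_{\rm AC}=\frac1n\sum_{e\in\mathcal B}\psi(e)\big[r(e)+\hat V(e^+)\big],\qquad
\hat g_{\rm FB}=\frac1n\sum_{e\in\mathcal B}\psi(e)\big[r(e)+\hat V(e^+)-\hat U(e^-)\big]. \tag{4}
$$

The first is the formula of Sutton et al. with empirical state-action frequencies and empirical action values.

## 3. Loop Approach for PG

### 3.1. The Loop Identity

A *splicing* $\omega$ chooses, at each visited state, a bijection from incoming to outgoing edges. Following these choices splits the buffer into $n$ paths from start edges to $z$, and possibly some closed *circuits*. A path or circuit may revisit a state.

Let $\Omega_0$ be the set of splicings without circuits, and put $Z=|\Omega_0|$. Let $\Omega_1$ be the set of splicings with exactly one circuit, denoted $C_\omega$. The following fact is classical (Whittle, 1955; Diaconis & Freedman, 1980), and Appendix A recalls its proof.

**Lemma 3.1.** *Given $\mathcal B$, the episodes are distributed as the paths of a uniformly random $\omega\in\Omega_0$, listed in uniformly random order.*

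For edges $e,f$, define

$$
K(e,f)=\frac{|\{\omega\in\Omega_0: f\text{ comes strictly after }e\text{ on the same path}\}|}{Z},\qquad
\Delta(e,f)=\frac{|\{\omega\in\Omega_1: e,f\in C_\omega\}|}{Z}.
$$

Thus $K(e,f)$ is the average credit that REINFORCE gives to $e$ for the later reward on $f$. By (3), the critic gives it credit $\Gamma(e^+,f^-)$.

**Theorem 3.2 (Loop identity).** *For every buffer and all edges $e,f$, possibly equal,*

$$
\Gamma(e^+,f^-)=K(e,f)+\Delta(e,f). \tag{5}
$$

*Proof.* All terms vanish if $f$ is a start edge, so fix any other $f$. Let $\Omega^f$ be the set of splicings with no circuit except possibly one through $f$. For $\omega\in\Omega^f$, let $D_\omega$ be the set of edges from which $\omega$ leads to $f$ in one or more steps. If $\omega\in\Omega_0$, this is the part of a path before $f$. Otherwise it is the whole circuit. Hence

$$
w(e):=|\{\omega\in\Omega^f:e\in D_\omega\}|=Z\,[K(e,f)+\Delta(e,f)].
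$$

We first show that $w(e)$ depends only on $e^+$. Cut $f$ into two halves. The first half ends a path. The second half, which we still call $f$, begins one. Then $\Omega^f$ consists exactly of the splicings that produce $n+1$ open paths and no circuit. The set $D_\omega$ consists of the edges preceding the first half on its path.

Let $e,e'$ have the same nonterminal head. If they lie on different open paths, exchange their successors. If they lie on the same path, change nothing. This defines an involution $\omega\mapsto\omega'$ of $\Omega^f$. In both cases, $e\in D_\omega$ if and only if $e'\in D_{\omega'}$. Therefore $w(e)=w(e')$, and we may write $w(e)=u(e^+)$ with $u(z)=0$.

Next, a circuit enters each state as often as it leaves it. The part of a path before $f$ has one extra entry, at $f^-$. So for each $\omega\in\Omega^f$ and each visited $s$,

$$
|\{e\in D_\omega:e^+=s\}|-|\{e\in D_\omega:e^-=s\}|=\mathbf 1\{\omega\in\Omega_0\}\,\mathbf 1\{s=f^-\}.
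$$

Summing over $\omega$ gives $(Lu)(s)=Z\,\mathbf 1\{s=f^-\}$. Thus $u=Z\,\Gamma(\cdot,f^-)$. □

**Corollary 3.3 (Williams' and Sutton's formulae).** *For every $n\ge1$,*

$$
\hat g_{\rm AC}=\mathbb E[\hat g_0\mid\mathcal B]+\frac1{nZ}\sum_{\omega\in\Omega_1}\psi(C_\omega)\,r(C_\omega),
\qquad
\hat g_{\rm FB}=\mathbb E[\hat g_1\mid\mathcal B]. \tag{6}
$$

*In particular, $\mathbb E\,\hat g_{\rm FB}=\nabla J$, and $\hat g_{\rm FB}$ has no larger risk than $\hat g_1$ under any convex loss.*

*Proof.* Multiply (5) by $\psi(e)r(f)$, sum over $e,f$, and add $\sum_e\psi(e)r(e)$. Equation (3) and Lemma 3.1 give the first identity. Since $\Delta$ is symmetric,

$$
\Gamma(e^+,f^-)-\Gamma(f^+,e^-)=K(e,f)-K(f,e).
$$

The same summation gives the second identity. Jensen's inequality gives the risk comparison. □

Although $\hat U$ looks like a baseline, its contribution does not have mean zero in general. It carries the same loop term as $\hat V$, which is why subtracting it removes the bias.

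### 3.2. Exact Bias of the Actor and the Critic

Averaging the circuit terms over buffers turns them into sums over loops of the true MDP. The proofs are in Appendix A.

**Theorem 3.4 (Actor).** *Under Assumption 2.1, for every $n\ge1$,*

$$
\mathbb E\,\hat g_{\rm AC}-\nabla J=\frac1n\sum_\ell\mu(\ell)\,\psi(\ell)\,r(\ell)\,\big[1-(1-q(\ell))^n\big]. \tag{7}
$$

Note that $\nabla\mu(\ell)=\mu(\ell)\psi(\ell)$. For $\tau=0$ and a fixed MDP, the mean update is therefore the gradient of $J+\frac1n\sum_\ell\mu(\ell)r(\ell)$, up to an error exponentially small in $n$. Replay adds a preference for rewarding loops.

For a visited state $s$, let $\hat V_{\rm MC}(s)$ be the first-visit MC estimate. It averages the return after the first visit to $s$ over the episodes that visit $s$. Let $V_{\rm abs}(s)=\mathbb E_s\sum_t|r_t|$, and define

$$
\Lambda_s=\frac1Z\sum_{\omega\in\Omega_1}r(C_\omega)\,\mathbf 1\{C_\omega\text{ visits }s\text{ and no path of }\omega\text{ does}\}.
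$$

**Theorem 3.5 (Critic).** *Under Assumption 2.1, whenever $N(s)>0$,*

$$
\hat V(s)=\mathbb E[\hat V_{\rm MC}(s)\mid\mathcal B]+\Lambda_s. \tag{8}
$$

*Moreover, $\mathbb E|\Lambda_s|\le(1-q(s))^nV_{\rm abs}(s)$, and*

$$
\mathbb E\big[(\hat V(s)-V(s))\mathbf 1\{N(s)>0\}\big]=\sum_{\ell\text{ visiting }s}\mu(\ell)\,r(\ell)\,\big[(1-q(s))^n-(1-q(\ell))^n\big]. \tag{9}
$$

The critic's bias is thus exponentially small, while the actor's can be of order $1/n$. By (8), counting errors only when $s$ is visited, the mean absolute error of batch TD exceeds that of MC by at most $(1-q(s))^nV_{\rm abs}(s)$.

**Remark 3.6 (Terminal rewards).** Suppose every loop has zero reward. This holds in acyclic MDPs, and in any MDP where $r$ vanishes except on transitions into $z$. Then $\hat g_{\rm AC}=\mathbb E[\hat g_0\mid\mathcal B]$ and $\hat V(s)=\mathbb E[\hat V_{\rm MC}(s)\mid\mathcal B]$. Both replay estimates are unbiased, the second given that $s$ is visited. Both dominate their MC counterparts under every convex loss and at every sample size.

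## 4. Analysis of the Forward-Backward Estimator

### 4.1. Variance at Every Sample Size

We need one quantity per state that measures the noise in the history of a visit. Let $X_t=(\sum_{k<t}\psi_k,\sum_{k<t}r_k)$. Its law at a typical visit to $s$ is

$$
\lambda_s(\cdot)=\frac1{d(s)}\,\mathbb E\sum_t\mathbf 1\{s_t=s,\ X_t\in\cdot\},
$$

and we denote the mean of this law by $\bar X(s)$. With $\delta(x)=r(x)+V(x^+)-V(x^-)$, put

$$
\Phi\big((\Psi,U),x\big)=\Psi\,\delta(x)-U\,\psi(x),\qquad
\nu(s)=\mathbb E\,\|\Phi(X-\bar X(s),x)\|^2,
$$

where $X\sim\lambda_s$ and $x$ is an independent transition from $s$.

The first-order noise is described by

$$
\eta(x)=\psi(x)[r(x)+V(x^+)]+\Phi(\bar X(x^-),x)+\nabla V(x^+)-\nabla V(x^-).
$$

Put $c^\star(s,a)=\mathbb E[\eta(x)\mid s,a]$ and

$$
\sigma_\star^2=\mathbb E\Big\|\nabla V(s_0)-\nabla J+\sum_t\big[\eta(x_t)-c^\star(s_t,a_t)\big]\Big\|^2.
$$

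A *control variate* is a fixed function $c$ with $\sum_a\pi(a|s)c(s,a)=0$ for all $s$. Examples are $c=0$, a state baseline times the score, and $c^\star$. Write $\|c\|_d^2=\sum_{s,a}d(s)\pi(a|s)\|c(s,a)\|^2$, and let $\bar c$ be $1/n$ times the sum of $c$ over all observed transitions.

**Theorem 4.1.** *Under Assumption 2.1, for every $n\ge1$ and every control variate $c$,*

$$
\mathbb E\|\hat g_{\rm FB}-\bar c-\nabla J\|^2=\frac{\sigma_\star^2+\|c-c^\star\|_d^2}{n}+\varepsilon_n, \tag{10}
$$

*where*

$$
0\le\varepsilon_n\le\frac2{n+1}\sum_s d(s)\,\nu(s)\min\Big\{1,\frac1{n\,q(s)}\Big\}. \tag{11}
$$

*For $\hat g_1$ in place of $\hat g_{\rm FB}$, equation (10) holds with $\varepsilon_n$ replaced by $\frac1n\sum_sd(s)\nu(s)$.*

*Any estimator that is unbiased for all $(\rho_0,P)$ with the given supports has mean squared error at least $\sigma_\star^2/n$, even if it knows $\pi$ and $r$.*

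Replay therefore divides the excess variance of a frequently visited state by at least half the expected number of episodes that visit it. The ratio $d(s)/q(s)$ is the expected number of visits to $s$ starting from $s$. If $d(s)\nu(s)/q(s)\le D$ for all $s$, then $\varepsilon_n\le2D|\mathcal S|/n^2$.

The best control variate can be learned without introducing bias. For episode $i$, let $W_i$ be its term in (1) with $\kappa=1$, and let $N_i(s)$ and $N_i(s,a)$ be its visit counts. Define

$$
c_j(s,a)=\frac{\sum_{i<j}W_i\,[N_i(s,a)-\pi(a|s)N_i(s)]}{\pi(a|s)\,[1+\sum_{i<j}N_i(s)]},\qquad
\hat g_{\rm eff}=\hat g_{\rm FB}-\frac1n\sum_{j=1}^n\sum_{s,a}N_j(s,a)\,c_j(s,a).
$$

This last correction uses the ordered episodes.

**Corollary 4.2.** *Under Assumption 2.1, $\hat g_{\rm eff}$ is unbiased for every $n$. For each fixed MDP and policy, $n\,\mathbb E\|\hat g_{\rm eff}-\nabla J\|^2\to\sigma_\star^2$.*

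Both proofs are in Appendix B.

### 4.2. Continuing Tasks

On one long trajectory, untruncated REINFORCE generally has nonvanishing variance. This is the usual reason to introduce a discount (Baxter & Bartlett, 2001). Conditioning on the buffer is an alternative.

Take $T$ consecutive transitions and subtract their mean reward $\bar r$ from each reward. Add a start edge into $s_0$ and an edge from $s_T$ to $z$, both with zero reward and score. Let $\hat g_{\rm av}$ be $\hat g_{\rm FB}/T$ for this one-episode buffer, and let $J_{\rm av}$ be the average reward.

**Proposition 4.3.** *Suppose $|r|\le1$ and $\|\psi\|\le1$. Suppose the state chain $P^\pi$ is irreducible with stationary law $d_{\rm av}$, and that $\|(P^\pi)^k(s,\cdot)-d_{\rm av}\|_1\le C\beta^k$ for all $s,k$, where $C\ge1$ and $0<\beta<1$. Then*

$$
\hat g_{\rm av}=\frac2T\,\mathbb E\Big[\sum_{t<T}\psi_t\sum_{t\le k<T}(r_k-\bar r)\,\Big|\,\mathcal B\Big],\qquad
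\|\mathbb E\,\hat g_{\rm av}-\nabla J_{\rm av}\|\le\frac{8C^2}{(1-\beta)^2\,T},
$$

*and $\hat g_{\rm av}\to\nabla J_{\rm av}$ almost surely.*

The bias bound has no explicit dependence on the number of states. The proof is in Appendix C.

### 4.3. Hardness of the Other Conditional Expectations

One might prefer to condition ordinary REINFORCE, or first-visit MC, on the buffer. The latter gives the optimal unbiased value estimator of Grünewälder & Obermayer (2011).

**Theorem 4.4.** *Let the input be a buffer with rational scores and rewards. Then $\mathbb E[\hat g_1\mid\mathcal B]$ is computable in polynomial time. The following are #P-hard to compute exactly, under polynomial-time Turing reductions and already for $n=2$:*

*(a) $\mathbb E[\hat g_\kappa\mid\mathcal B]$, for each fixed rational $\kappa\ne1$;*

*(b) $\mathbb E[\hat V_{\rm MC}(s)\mid\mathcal B]$, for a given visited state $s$.*

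The proof is in Appendix D. The theorem concerns exact evaluation. These expectations can still be approximated by sampling random reassemblies (Kandel et al., 1996).

## 5. Worked Examples

The values in this section are exact calculations.

### 5.1. A Two-State Buffer

**Buffer.** States $A$ and $B$ each have one start edge, one edge to $z$, and one edge to the other state. There is a self-loop $e$ at $A$ and a self-loop $f$ at $B$.

**Result.** Without the self-loops, the possible pairs of episodes are $(ABA,B)$, $(A,BAB)$ and $(AB,BA)$. Each self-loop has two possible positions, so $Z=12$. In each pair, exactly one placement puts $f$ after $e$ on the same path, so $K(e,f)=3/12$. One splicing has a single circuit containing both, so $\Delta(e,f)=1/12$. Their sum is $1/3$, the off-diagonal entry of the inverse of $L=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$.

### 5.2. Replay Can Reverse the Gradient

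**MDP and objective.** There are $m$ states, $\rho_0$ is uniform, and $\tau=0$. Action 1 pays $1$ and then stays or terminates with equal probability. Action 0 pays $5/2$ and terminates. Every state uses action 1 with probability $1/(1+e^{-\theta})$. At $\theta=0$ the scores are $\pm1/2$, and $\nabla J=-1/9$.

**Result.** Each state has one loop of each length $k$. It has $\mu=4^{-k}/k$, score $k/2$, reward $k$, and $q=1/m$. Theorem 3.4 gives

$$
\mathbb E\,\hat g_{\rm AC}=-\frac19+\frac{2m}{9n}\Big[1-\Big(1-\frac1m\Big)^n\Big].
$$

The mean has the wrong sign whenever $n\le m$. The bias is at least $\frac18\min\{1,m/n\}$, so a mean squared error of order $1/n$ requires order $m^2$ episodes.

An episode with $k$ self-loops has $W=(k+1)/2$ if it ends with action 1, and $W=(9k-5)/4$ otherwise. These endings have probabilities $1/3$ and $2/3$, independently of $k$, which has mean $1/3$ and variance $4/9$. Hence $\operatorname{Var}W=149/81$. By Corollary 3.3, $\hat g_{\rm FB}$ is unbiased with mean squared error below $2/n$ for all $m$ and $n$.

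## 6. Related Works

**PG theory and implementation** Nota & Thomas (2020), Laroche & Tachet des Combes (2021), Wu et al. (2022) and Wang et al. (2025) study incorrect state weights in PG. Wen et al. (2021) express the gap between actor-critic and PG for a given critic. Our bias has a different source, namely the reuse of data by the actor and the critic.

**TD and Monte Carlo** Sutton (1988) identified batch TD with the maximum-likelihood model. Singh & Sutton (1996) identified first-visit MC with that model for a reduced chain, an idea we use in Appendix A.3.

The closest work is Grünewälder & Obermayer (2011). They derived the optimal unbiased value estimator by conditioning on transition counts. They showed that it equals batch TD in acyclic chains, and in undiscounted chains where MC uses all the relevant data, but not in general. Theorem 3.5 gives the exact undiscounted difference, and Theorem 4.4 shows that their estimator is hard to compute. Mannor et al. (2007) approximate the bias and variance of model-based values. Cheikhi & Russo (2023) compare TD and MC asymptotically.

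**Efficient gradients and backward values** Huang & Jiang (2020) and Kallus & Uehara (2020) derive efficiency bounds for PG and doubly robust estimators. The first-order bound in Theorem 4.1 is of this known type. Our additions are exact unbiasedness with same-sample critics and the finite-sample remainder (11). Backward value functions appear in Zhang et al. (2020). Conditional means of past scores or traces appear in Morimura et al. (2010) and van Hasselt et al. (2021).

**Combinatorial tools** Conditioning an unbiased estimator on a sufficient statistic is Rao–Blackwellization (Blackwell, 1947). Exchanging path segments is a standard device (Diaconis & Freedman, 1980; Gessel & Viennot, 1985). Le Jan (2015) relates loop ensembles to Eulerian networks. We are not aware of an earlier statement of identity (5).

## 7. Conclusion

For on-policy episodes and converged undiscounted tabular critics, the spatial PG estimate is the average of the temporal estimate over all reassemblies of the buffer, plus a loop term. That term accounts for the entire bias. A backward critic removes it while keeping the variance reduction from replay. Whether a similar cancellation holds for approximate critics, or for buffers that mix several policies, remains open.

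## References

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 2001.

Blackwell, D. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18, 1947.

Cheikhi, D. and Russo, D. On the statistical benefits of temporal difference learning. In *ICML*, 2023.

Diaconis, P. and Freedman, D. De Finetti's theorem for Markov chains. *Annals of Probability*, 8, 1980.

Gessel, I. and Viennot, G. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58, 1985.

Grünewälder, S. and Obermayer, K. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83, 2011.

Huang, J. and Jiang, N. From importance sampling to doubly robust policy gradient. In *ICML*, 2020.

Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. In *ICML*, 2020.

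Kandel, D., Matias, Y., Unger, R., and Winkler, P. Shuffling biological sequences. *Discrete Applied Mathematics*, 71, 1996.

Laroche, R. and Tachet des Combes, R. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In *NeurIPS*, 2021.

Le Jan, Y. *Markov Paths, Loops and Fields*. Springer, 2011.

Le Jan, Y. Markov loops, free field and Eulerian networks. *Journal of the Mathematical Society of Japan*, 67, 2015.

Lin, L.-J. *Reinforcement Learning for Robots Using Neural Networks*. PhD thesis, Carnegie Mellon University, 1993.

Mannor, S., Simester, D., Sun, P., and Tsitsiklis, J. N. Bias and variance approximation in value function estimates. *Management Science*, 53, 2007.

Morimura, T., Uchibe, E., Yoshimoto, J., Peters, J., and Doya, K. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 22, 2010.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *AAMAS*, 2020.

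Singh, S. P. and Sutton, R. S. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.

Sutton, R. S. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *NeurIPS*, 1999.

Valiant, L. G. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 1979.

van Aardenne-Ehrenfest, T. and de Bruijn, N. G. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.

van Hasselt, H., Madjiheurem, S., Hessel, M., Silver, D., Barreto, A., and Borsa, D. Expected eligibility traces. In *AAAI*, 2021.

Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

Wen, J., Kumar, S., Gummadi, R., and Schuurmans, D. Characterizing the gap between actor-critic and policy gradient. In *ICML*, 2021.

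Whittle, P. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B*, 17, 1955.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

Wu, S., Shi, L., Wang, J., and Tian, G. Understanding policy gradient algorithms: A sensitivity-based approach. In *ICML*, 2022.

Zhang, S., Veeriah, V., and Whiteson, S. Learning retrospective knowledge with reverse reinforcement learning. In *NeurIPS*, 2020.

## Outline of the Appendix

Appendix A proves the bias formulae and Appendix B the variance results. Appendix C treats continuing tasks. Appendix D proves hardness.

## A. Proof of Lemma 3.1 and Theorems 3.4 and 3.5 (Exact Bias)

### A.1. Counting Buffers

Let $b$ be a multiset containing $b_x$ edges of type $x$, start edges included. Put $p^b=\prod_xp(x)^{b_x}$ and $b!=\prod_xb_x!$.

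Every list of $n$ episodes with buffer $b$ has probability $p^b$ and can be labeled in $b!$ ways. A labeled list is the same as a splicing in $\Omega_0$ together with an order of its paths. This proves Lemma 3.1 and gives

$$
\Pr(\mathcal B=b)=p^b\,\frac{n!\,Z(b)}{b!}. \tag{12}
$$

**Lemma A.1.** *Let $F(\mathbf t,\ell)$ be a function of a list $\mathbf t$ of $n$ episodes and a loop $\ell$. Suppose it is invariant under permuting the episodes and rotating the loop, and is bounded by a polynomial in the length of $\ell$. Then*

$$
\mathbb E\Big[\frac1Z\sum_{\omega\in\Omega_1}F(\text{paths of }\omega,C_\omega)\Big]
=\sum_\ell\mu(\ell)\,\mathbb E\big[F(\mathbf t,\ell)\,\mathbf 1\{\mathbf t\text{ visits a state of }\ell\}\big],
$$

*where $\mathbf t$ on the right consists of $n$ independent episodes.*

*Proof.* By linearity we may take $F\ge0$. By (12), the left side equals

$$
\sum_{b:\,Z(b)>0}p^b\,\frac{n!}{b!}\sum_{\omega\in\Omega_1(b)}F(\text{paths of }\omega,C_\omega).
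$$

Consider the pairs $(\mathbf t,\ell)$ whose combined multiset is $b$. Each has $b!$ labelings. A labeled pair is the same as a splicing in $\Omega_1(b)$, an order of its paths, and a choice of first edge on its circuit. Therefore

$$
\frac{n!}{b!}\sum_{\omega\in\Omega_1(b)}F(\text{paths of }\omega,C_\omega)=\sum_{(\mathbf t,\ell)\text{ with multiset }b}\frac{F(\mathbf t,\ell)}{|\ell|}.
$$

For such a pair, $p^b/|\ell|=\Pr(\mathbf t)\mu(\ell)$.

Finally, $Z(b)>0$ exactly when $\mathbf t$ and $\ell$ share a state. If they do, the loop can be inserted into an episode. If they do not, its edges cannot be reached from a start edge. □

### A.2. The Actor

Apply Lemma A.1 coordinatewise with $F=\psi(\ell)r(\ell)$. The episodes meet $\ell$ with probability $1-(1-q(\ell))^n$. Taking expectations in (6) gives (7). □

### A.3. The Critic

**Identity** For $\omega\in\Omega_0$, let $G_s(\omega)$ be the sum of the returns following all visits to $s$. Let $N_s(C)$ count the visits of a circuit $C$ to $s$. Multiply (5) by $r(f)$, and sum over $f$ and over $e$ with $e^+=s$:

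$$
Z\,N(s)\hat V(s)=\sum_{\omega\in\Omega_0}G_s(\omega)+\sum_{\omega\in\Omega_1}N_s(C_\omega)\,r(C_\omega). \tag{13}
$$

Group the splicings by their choices at all states other than $s$. A group containing a circuit that avoids $s$ contributes nothing to (13). In any other group, the edges join into the following pieces, for some $j\ge0$:

- complete paths that avoid $s$;
- $j$ prefixes from a start edge to $s$;
- $j$ suffixes from $s$ to $z$;
- $N(s)-j$ excursions from $s$ to itself.

Suppose $j\ge1$. Contract each piece that touches $s$ to a single edge. This gives a one-state buffer with $j$ episodes. Its forward critic equals the total reward of the excursions and suffixes, divided by $j$. That number is also $\hat V_{\rm MC}(s)$ for every circuit-free splicing in the group. Applying (13) to the one-state buffer shows that the group contributes $N(s)$ times the sum of $\hat V_{\rm MC}(s)$ over its circuit-free splicings.

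Suppose $j=0$. Then no path visits $s$, and the group has no circuit-free splicing. Each of its members in $\Omega_1$ has $N_s(C_\omega)=N(s)$. These groups together contribute $ZN(s)\Lambda_s$.

Dividing by $ZN(s)$ proves (8).

**Bias** By the strong Markov property, $\hat V_{\rm MC}(s)$ has mean $V(s)$ given $N(s)>0$. For a loop $\ell$ through $s$, the episodes meet $\ell$ but avoid $s$ with probability $(1-q(s))^n-(1-q(\ell))^n$. Lemma A.1 now gives (9), and also

$$
\mathbb E|\Lambda_s|\le(1-q(s))^n\sum_{\ell\text{ visiting }s}\mu(\ell)\sum_{x\in\ell}|r(x)|.
$$

Let $h$ be the probability of returning to $s$ from $s$. Let $a$ be the expected sum of absolute rewards before the first return, counted as zero if there is no return. Rotating loops to start at $s$ replaces the factor $1/|\ell|$ in $\mu$ by $1/k$, where $k$ is the number of excursions. The last sum therefore equals

$$
\sum_{k\ge1}\frac1k\cdot k\,a\,h^{k-1}=\frac a{1-h}.
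$$

Since $V_{\rm abs}(s)\ge a+hV_{\rm abs}(s)$, this is at most $V_{\rm abs}(s)$. □

## B. Proof of Theorem 4.1 and Corollary 4.2 (Variance)

### B.1. An Orthogonal Decomposition

Let $W$ be one episode's term in (1) with $\kappa=1$. Substitute $\sum_{k\ge t}r_k=r_t+V(s_{t+1})+\sum_{k>t}\delta(x_k)$ and exchange the sums:

$$
W=\sum_t\Big\{\psi_t\,[r_t+V(s_{t+1})]+\Phi(X_t,x_t)\Big\}.
$$

The terms $\nabla V$ in $\eta$ telescope, so

$$
W=\nabla V(s_0)+\sum_t\eta(x_t)+M,\qquad M:=\sum_t\Phi\big(X_t-\bar X(s_t),x_t\big). \tag{14}
$$

For fixed $X$, the vector $\Phi(X,x)$ has mean zero given $x^-$. Differentiating the Bellman equation then shows that $\eta(x)$ does too. Both sums in (14) are thus sums of martingale differences.

Call a scalar statistic *additive* if it has the form $A=\alpha(s_0)+\sum_t\zeta(x_t)$ with $\mathbb E[\zeta(x)\mid x^-]=0$. By martingale orthogonality,

$$
\mathbb E[MA]=\sum_sd(s)\,\mathbb E_{X\sim\lambda_s,\,x\mid s}\big[\Phi(X-\bar X(s),x)\,\zeta(x)\big]=0. \tag{15}
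$$

The last equality holds because $\Phi$ is linear in its first argument.

Let $A_i=\nabla V(s_0)-\nabla J+\sum_t[\eta(x_t)-c(s_t,a_t)]$ for episode $i$. Its coordinates are additive, and $\mathbb E\|A_i\|^2=\sigma_\star^2+\|c-c^\star\|_d^2$. The sum $\sum_iA_i$ is a function of the buffer. By Corollary 3.3,

$$
\hat g_{\rm FB}-\bar c-\nabla J=\frac1n\sum_iA_i+\xi,\qquad \xi:=\mathbb E\Big[\frac1n\sum_iM_i\,\Big|\,\mathcal B\Big].
$$

By (15) and independence of the episodes, the two terms are orthogonal. This proves (10) with $\varepsilon_n=\mathbb E\|\xi\|^2$. Omitting the conditioning gives the statement for $\hat g_1$, since $\mathbb E\|M\|^2=\sum_sd(s)\nu(s)$.

### B.2. Bounding the Remainder

We replace each $M_j$ by a less variable statistic with the same conditional mean.

Let $I_j(s)$ be the set of episodes $i<j$ that visit $s$, and put $m_j(s)=|I_j(s)|$. Let $X_i^{\rm last}(s)$ be the value of $X$ at the last visit of episode $i$ to $s$. When episode $j$ is in state $s$ at time $t$, define

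$$
\tilde X_{j,t}=\frac{X_{j,t}+\sum_{i\in I_j(s)}X_i^{\rm last}(s)}{1+m_j(s)},\qquad
\tilde M_j=\sum_t\Phi\big(\tilde X_{j,t}-\bar X(s_{j,t}),x_{j,t}\big).
$$

**Conditional mean** Fix $s$, $i<j$ and $k\ge1$. Consider the event that episode $i$ visits $s$ and episode $j$ visits $s$ at least $k$ times. Exchange two prefixes, start edges included: that of episode $i$ before its last visit to $s$, and that of episode $j$ before its $k$-th visit from the end.

This is an involution of the event. It preserves the probability, the buffer, the set $I_j(s)$, and the transition that episode $j$ takes at the chosen visit. It exchanges the value of $X$ at that visit with $X_i^{\rm last}(s)$.

Conditionally on $\mathcal B$, each term of $\tilde M_j$ involving $X_i^{\rm last}(s)$ therefore has the same mean as the corresponding term with $X_{j,t}$. Summing over $i,k,s$ gives

$$
\mathbb E[\tilde M_j\mid\mathcal B]=\mathbb E[M_j\mid\mathcal B]=\xi. \tag{16}
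$$

The second equality uses exchangeability of the episodes.

**Second moment** Reveal the data episode by episode and step by step. Then $\tilde X_{j,t}$ is known before $x_{j,t}$ is drawn. So the summands of all the $\tilde M_j$ are martingale differences.

A given prefix ending at $s$ is the prefix before the last visit with probability equal to its own probability times the probability of never returning to $s$. The second factor does not depend on the prefix. Hence, given that episode $i$ visits $s$, the vector $X_i^{\rm last}(s)$ has law $\lambda_s$.

Given $I_j(s)$, these vectors are independent of each other and of episode $j$, with mean $\bar X(s)$. Cross terms therefore vanish, and

$$
\mathbb E\|\tilde M_j\|^2=\sum_sd(s)\,\nu(s)\,\mathbb E\frac1{1+m_j(s)}.
$$

Since $m_j(s)$ is binomial with parameters $j-1$ and $q(s)$,

$$
\mathbb E\frac1{1+m_j(s)}=\frac{1-(1-q(s))^j}{j\,q(s)}\le\min\Big\{1,\frac1{j\,q(s)}\Big\}. \tag{17}
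$$

Take weights $w_j=2j/(n(n+1))$, which sum to one. By (16), Jensen's inequality and orthogonality,

$$
\varepsilon_n\le\mathbb E\Big\|\sum_jw_j\tilde M_j\Big\|^2=\sum_jw_j^2\,\mathbb E\|\tilde M_j\|^2.
$$

Now $\sum_jw_j^2\le2/(n+1)$ and $\sum_jw_j^2/j=2/(n(n+1))$. This proves (11).

### B.3. The Lower Bound

Let $A=\alpha(s_0)+\sum_t\zeta(x_t)$ be one coordinate of the vector defining $\sigma_\star^2$. Then $\mathbb E\alpha(s_0)=0$ and $\mathbb E[\zeta\mid s,a]=0$. For small $\epsilon$, the laws $\rho_0(1+\epsilon\alpha)$ and $P(1+\epsilon\zeta)$ define an MDP with the same supports.

Episode lengths have an exponential moment. The likelihood ratio of an episode is therefore differentiable in $L^2$ at $\epsilon=0$, with derivative $A$.

The statistic $W$ is unbiased in every perturbed MDP. By (14) and (15), the derivative of the chosen coordinate of $\nabla J$ is thus $\mathbb EA^2$. The same coordinate of any unbiased estimator with finite variance must then have covariance $\mathbb EA^2$ with the total score, whose variance is $n\,\mathbb EA^2$.

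By Cauchy–Schwarz, that coordinate has variance at least $\mathbb EA^2/n$. Summing over coordinates completes the proof of Theorem 4.1. □

### B.4. Learning the Control Variate

Each $c_j$ has mean zero under $\pi(\cdot|s)$ and depends only on earlier episodes. So $\hat g_{\rm eff}$ is unbiased.

The statistic $N_i(s,a)-\pi(a|s)N_i(s)$ is additive. By (14) and (15), its product with $W_i$ has mean $d(s)\pi(a|s)c^\star(s,a)$. The strong law of large numbers gives $c_j\to c^\star$ almost surely.

The same statistic is at most $N_i(s)$ in absolute value. By Jensen's inequality,

$$
\|c_j(s,a)\|^4\le\frac1{\pi(a|s)^4}\sum_{i<j}\frac{\|W_i\|^4N_i(s)}{1+\sum_{i'<j,\,i'\ne i}N_{i'}(s)}.
$$

By independence and (17), the mean of the right side is at most $\mathbb E[\|W_1\|^4N_1(s)]/(\pi(a|s)^4q(s))$. The convergence therefore also holds in $L^2$.

The difference between $\hat g_{\rm eff}$ and $\hat g_{\rm FB}-\bar c^\star$ is a martingale sum with second moment

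$$
n^{-2}\sum_j\mathbb E\|c_j-c^\star\|_d^2=o(1/n).
$$

Theorem 4.1 with $c=c^\star$ finishes the proof. □

## C. Proof of Proposition 4.3 (Continuing Tasks)

**Identity** Trajectories with the same first state and the same multiset of transitions are equally likely. So Lemma 3.1 holds for the augmented buffer. Since $\bar r$ is a function of the buffer, the second identity in (6) applies to the centered rewards. These rewards sum to zero, so the future minus the past is twice the future.

**Bias** In the future-minus-past expression at time $t$, each raw reward $r_k$ with $k\ge t$ has coefficient $1-(T-2t)/T=2t/T$. Earlier rewards are uncorrelated with $\psi_t$. Thus

$$
\mathbb E\,\hat g_{\rm av}=\sum_{t<T}\frac{2t}{T^2}\,G_t,\qquad G_t=\mathbb E\Big[\psi_t\sum_{t\le k<T}r_k\Big].
$$

Put $g(s)=\mathbb E_s[\psi_0r_0]+\sum_{k\ge1}\mathbb E_s[\psi_0(r_k-J_{\rm av})]$. The mixing assumption gives $\|g(s)\|\le2C/(1-\beta)$. The average-reward PG theorem (Sutton et al., 1999; see Wu et al., 2022, for $\tau>0$) states that $\nabla J_{\rm av}=\sum_sd_{\rm av}(s)g(s)$.

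Bounding the omitted tail and the distance from stationarity gives

$$
\|G_t-\nabla J_{\rm av}\|\le\frac{C\beta^{T-t-1}}{1-\beta}+\frac{2C^2\beta^t}{1-\beta}.
$$

The weights $2t/T^2$ are at most $2/T$ and sum to $1-1/T$. The bias is therefore at most

$$
\frac1T\Big[\frac{2C}{1-\beta}+\frac{2C+4C^2}{(1-\beta)^2}\Big]\le\frac{8C^2}{(1-\beta)^2T}.
$$

**Convergence** Summing each equation in (2) over states gives $\hat V(s_0)=0$ and $\hat U(s_T)=0$. After division by $N(s)$, the coefficient matrices converge almost surely to $I-P^\pi$ and to its analogue for the reversed chain. With one value fixed, each limiting system has full column rank, by irreducibility.

Hence $\hat V$ converges to the relative value function normalized at $s_0$, and $\hat U$ stays bounded. Also, $T^{-1}\sum_{e^-=s}\psi(e)\to0$ for each $s$. The backward term therefore vanishes, and the forward term converges to $\nabla J_{\rm av}$. □

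## D. Proof of Theorem 4.4 (Hardness)

The polynomial-time claim follows from (2), (4) and (6). For hardness we use two published results.

- Counting perfect matchings in a bipartite graph is #P-hard (Valiant, 1979).
- The BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951), with the matrix-tree theorem, gives $Z=\det(L)\prod_s(N(s)-1)!$. To apply it, make $z$ the tail of every start edge.

In particular, $Z$ is computable in polynomial time.

### D.1. Two Hubs

Our buffers contain two hub states $A$ and $B$. The only nonzero reward is $r(f)=1$, on a self-loop $f$ at $B$.

**Case (a)** Each hub has one start edge and one edge to $z$. The only nonzero score is $\psi(e)=1$, on a self-loop $e$ at $A$. By (5),

$$
2\,\mathbb E[\hat g_\kappa\mid\mathcal B]=\Gamma(A,B)-\kappa\,\Gamma(B,A)-(1-\kappa)\,\Delta(e,f).
$$

An oracle for (a) therefore gives $Y:=Z\Delta(e,f)$.

**Case (b)** Both start edges enter $B$, and both edges to $z$ leave $B$. An oracle for (b) gives $Y:=\sum_{\omega\in\Omega_0}\hat V_{\rm MC}(A)$.

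Such buffers arise from actual MDPs and policies. Give each transition its own action with a deterministic outcome. In case (a), use a softmax policy at $\theta=0$, with logit $\theta$ for $e$, logit $-\theta$ for an extra unobserved action at $A$, and all other logits zero.

### D.2. Buffers on the Hubs Alone

Fix $m\ge2$ and $0\le k\le m$. Add $k$ edges in each direction between the hubs, and $m-k$ extra self-loops at each hub. Let $y(k)$ be the resulting value of $Y$, read as a sum over splicings.

An extra self-loop can be inserted in $D$ ways at a state of current degree $D$. This does not affect the property or statistic being counted.

**Case (a)** First omit all self-loops. There are $(k+1)\,k!^2$ circuit-free splicings in which each path ends at its own hub, since the two paths share $k$ round trips. Call these *straight*. There are $k\cdot k!^2$ in which each path ends at the other hub. Call these *crossed*.

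Now include $e$ and $f$. A circuit with $i\ge1$ round trips can be chosen in $(k!/(k-i)!)^2/i$ ways, and $e,f$ can be placed on it in $i^2$ ways. The remaining edges have $(2(k-i)+1)(k-i)!^2$ circuit-free splicings. The total is

$$
k!^2\sum_{i=1}^ki\,(2(k-i)+1)=k!^2\,\frac{k(k+1)(2k+1)}6.
$$

Both hubs now have degree $k+2$, so the extra self-loops contribute the factor $((m+1)!/(k+1)!)^2$. Thus

$$
y(k)=\frac{(m+1)!^2}{6}\Big(2k-1+\frac1{k+1}\Big).
$$

**Case (b)** Let $k\ge1$. There are $k+1$ ways to divide the round trips between the two paths. Each has $2\,k!^2$ labelings, including the choice of final edges. In two divisions exactly one path visits $A$, and in the other $k-1$ both do. In every division, exactly $k$ positions for $f$ follow a visit to $A$ on the same path.

The sum of $\hat V_{\rm MC}(A)$ is therefore

$$
2\,k!^2\cdot k\Big(2+\frac{k-1}2\Big)=k(k+3)\,k!^2.
$$

The extra self-loops contribute the factor $\frac{(m-1)!}{(k-1)!}\cdot\frac{(m+2)!}{(k+2)!}$. Thus

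$$
y(k)=(m-1)!\,(m+2)!\,\Big(k+\frac2{k+1}-\frac4{k+2}\Big).
$$

The formula also gives the correct value $y(0)=0$, since there is then no circuit-free splicing.

**Alternating sums** Put $H_m=\sum_k(-1)^k\binom mk y(k)$. Affine functions of $k$ contribute zero because $m\ge2$. Integrating $(1-t)^m$ and $t(1-t)^m$ over $[0,1]$ shows that $1/(k+1)$ contributes $1/(m+1)$ and $1/(k+2)$ contributes $1/((m+1)(m+2))$. Hence

$$
H_m=\frac{(m+1)!^2}{6(m+1)}\ \text{ in case (a)},\qquad
H_m=\frac{2m\,(m-1)!\,(m+2)!}{(m+1)(m+2)}\ \text{ in case (b)}.
$$

Both values are nonzero.

### D.3. Encoding Perfect Matchings

Take a bipartite graph with $n_0$ vertices on each side, $m\ge2$ edges, and no isolated vertex. Make each vertex a state. For an integer $j\ge0$, add the following to the hubs of Section D.1.

- For each graph edge $i=\{u,v\}$, with $u$ on the left, add states $\alpha_i,\beta_i$ and edges $A\to\alpha_i\to u$ and $B\to\beta_i\to v$. Add $j$ edges in each direction between $\alpha_i$ and $\beta_i$. Call this pair of states a *switch*.
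- From each left vertex $u$, add one edge to $B$ and $\deg(u)-1$ edges to $A$.
- From each right vertex $v$, add one edge to $A$ and $\deg(v)-1$ edges to $B$.

The result is balanced and connected, so it is the buffer of two episodes. Let $Y_j$ be its value of $Y$.

No splicing counted by $Y_j$ has a circuit inside a switch. By Section D.2, each switch can then be spliced straight in $(j+1)j!^2$ ways and crossed in $j\cdot j!^2$ ways.

Once the choices away from the hubs are fixed, the added edges join into $2m$ strands between hubs. Contracting the strands gives the buffer of Section D.2, where $k$ is the number of strands from $A$ to $B$. Therefore

$$
Y_j=\big((j+1)j!^2\big)^m\,\mathcal Y\Big(\frac j{j+1}\Big),\qquad
\mathcal Y(t):=\sum_{\text{choices at graph vertices}}\ \sum_{E\subseteq\{1,\dots,m\}}t^{|E|}\,y(k),
$$

where $E$ is the set of crossed switches. The polynomial $\mathcal Y$ has degree at most $m$ and does not depend on $j$. Oracle calls for $j=0,\dots,m$, on buffers of size $O(m^2)$, determine it by interpolation.

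It remains to evaluate $\mathcal Y(-1)$. The choice at a left vertex selects the incident graph edge whose strand continues to $B$. The choice at a right vertex selects the one whose strand continues to $A$. Each collection of selections arises in $\prod_v(\deg(v)-1)!$ ways, with the product over all graph vertices.

Suppose some graph edge is selected by exactly one endpoint. Both outputs of its switch then reach the same hub. Toggling that switch preserves $k$ and changes the sign, so these terms cancel.

The remaining selections are exactly the perfect matchings $\mathcal M$. A switch outside $\mathcal M$ contributes a strand from $A$ to $B$ when it is crossed. A switch in $\mathcal M$ does so when it is straight. Hence $k=|E\mathbin{\triangle}\mathcal M|$ and $(-1)^{|E|}=(-1)^{n_0+k}$. It follows that

$$
\mathcal Y(-1)=(-1)^{n_0}\,H_m\prod_v(\deg(v)-1)!\ \cdot\ \#\{\text{perfect matchings}\}.
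$$

Since $H_m\ne0$, either oracle lets us count perfect matchings in polynomial time. □
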